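# The Landscape of Holistic Dual Principal Component Pursuit: Three Normals Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) learns a subspace of small codimension $c$ from corrupted data by finding its normals, either one at a time (the recursive approach) or all together (the holistic approach). Existing analyses locate the global minimizers but leave open whether other local minimizers exist. We show that the answer depends on how many normals are sought at once. Consider $N$ random inliers and $M$ random outliers in $\mathbb R^D$. For every fixed $c\ge3$, with high probability the holistic problem has exactly one local minimizer, and all its other critical points are strict saddles. This holds up to the optimal order $M\asymp N^2/D$, provided the data contain a minimum amount of either noise or outliers. With one or two normals, spurious local minimizers exist with high probability at the same scale, and even a logarithmic factor below it. For $c\ge 3$, the recursive problem therefore has traps on datasets where the holistic problem has none.

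## 1. Introduction

Robust subspace recovery seeks a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ from points $\tilde x_1,\dots,\tilde x_L$, of which $N$ lie on or near $\mathcal S$ and $M=L-N$ are outliers. When the codimension $c=D-d$ is small, it is economical to look for the normals of $\mathcal S$. DPCP (Tsakiris & Vidal, 2018) finds one normal by solving
$$\min_{\|b\|=1}\ \sum_{j=1}^L|b^\top\tilde x_j|,\tag{1}$$
and obtains the others recursively. Ding et al. (2021) analyze the holistic problem
$$\min_{B\in\mathbb R^{D\times c},\ B^\top B=I}\ f(B):=\sum_{j=1}^L\|B^\top\tilde x_j\|,\tag{2}$$
which they prefer because it is faster and does not accumulate error.

Their analysis leaves two regions of the Grassmannian unexplored. The first is far from $\mathcal S^\perp$, where critical points exist but are not classified. The second appears with noisy data. It is the small ball around $\mathcal S^\perp$ in which their regularity condition is not guaranteed. Either region could contain spurious local minimizers.

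We ask whether seeking several normals together removes such minimizers, and if so, how many normals it takes. There is a reason to expect an effect. A term of (1) is non-smooth along a hypersurface, whereas a term of (2) is non-smooth only in codimension $c$.

**Contributions.** We prove that, at the scale $M\asymp N^2/D$ in the random spherical model, it takes exactly three.

- For fixed $c\ge3$, problem (2) has a unique local minimizer, and every other critical point is a strict saddle (Theorems 1 and 2). At a fixed small noise level, this holds whenever $D$ is large, $N\gtrsim D$ is subexponential in $D$, and $0\le M\lesssim N^2/D$.
- With one or two columns, the problem has local minimizers almost orthogonal to $\mathcal S^\perp$ (Theorem 3). This covers problem (2) with $c\le2$, and problem (1) with any fixed $c$.

Both results trace back to one fact: the Hessian of the Euclidean norm on $\mathbb R^c$ is locally square integrable exactly when $c\ge3$.

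## 2. Related Work

Lerman & Zhang (2014) study recovery by global minimizers of the sum of distances, and Lerman & Maunu (2018) discuss examples with many local minimizers. Maunu et al. (2019) show that the true subspace is the only stationary point in a neighborhood of itself, and they observe that other local minimizers may lie farther away. Zhu et al. (2018) and Ding et al. (2019, 2021) prove that DPCP critical points are either close to or far from $\mathcal S^\perp$. The last paper locates the global minimizers of (2) when $M=O(N^2/(cdD\log^2D))$.

Later work concentrates on algorithms. Giampouras et al. (2022) use several randomly initialized runs on (1) when $c$ is unknown. Lerman et al. (2025) prove, under deterministic conditions, that reweighted least squares with dynamic smoothing recovers a noiseless subspace from any initialization. That method changes the objective as it runs. Lerman & Zhang (2026) settle the phase transition of Tyler's estimator. To our knowledge, no earlier work classifies all critical points of (2) at small codimension, or proves that its noisy local minimizer is unique.

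For smooth losses, landscapes have been analyzed by uniform convergence of Hessians (Mei et al., 2018) and by the Kac–Rice formula (Asgari et al., 2025; Montanari & Saeed, 2026). Our counting argument is a discretized relative of the latter. Non-smooth landscape results exist for rank-one robust PCA (Fattahi & Sojoudi, 2020; Josz & Lai, 2022). The idea that large Hessian variance creates minima is familiar from random fields (Fyodorov, 2004). Our lower bound combines a second moment calculation in the spirit of Subag (2017), the concentration argument of Frieze (1990), and Lindeberg replacement (Chatterjee, 2006).

## 3. Background

Let $\mathbb O(D,c)$ be the set of $D\times c$ matrices with orthonormal columns. Minimizers with the same span are identified. We write $P_V$ for the orthogonal projector onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $C,\kappa,C_0,C_1,\dots$ depend only on $c$, and $C,\kappa$ may change from line to line.

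After a rotation of its columns, any $B\in\mathbb O(D,c)$ has the *normal form*
$$b_i=\sin\theta_i\,u_i+\cos\theta_i\,n_i,\qquad \pi/2\ge\theta_1\ge\dots\ge\theta_c\ge0,$$
with orthonormal $u_i\in\mathcal S$ and $n_i\in\mathcal S^\perp$. The $\theta_i$ are the principal angles from $\mathcal S^\perp$, listed largest first. We set
$$p=\cos\theta_1\,u_1-\sin\theta_1\,n_1,\qquad T=\mathcal S\cap\{u_1,\dots,u_c\}^\perp.$$
Both $p$ and $T$ are orthogonal to $B$.

Let $\operatorname{sign}(y)=y/\|y\|$. Let $\operatorname{Sgn}(y)$ be $\{\operatorname{sign}(y)\}$ if $y\ne0$, and the unit ball otherwise. Then $\partial f(B)$ consists of the matrices $\sum_j\tilde x_j\xi_j^\top$ with $\xi_j\in\operatorname{Sgn}(B^\top\tilde x_j)$.

**Definition 1.** *A point $B$ is* critical *if $(I-BB^\top)G=0$ for some $G\in\partial f(B)$. It is a* strict saddle *if, along some geodesic through $B$, the function $f$ is smooth near $B$ with zero first derivative and negative second derivative at $B$. A local minimizer is* spurious *if it is not global.*

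Every local minimizer is critical, and none is a strict saddle.

## 4. Landscape Analysis for Three or More Normals

We use the model of Ding et al. (2021). All lemmas are proved in the appendices.

**Definition 2** (Random spherical model). *All points are independent. Outliers are uniform on the unit sphere. Inliers are drawn from $\mathcal N(0,P_{\mathcal S}/d+\sigma^2I/D)$, with $0\le\sigma<1$, and scaled to unit length.*

Fix $c\ge3$. Throughout this section, $K=K(c)$ is sufficiently large and
$$D\ge K,\qquad KD\le N\le e^{D/K},\qquad M\le\frac{N^2}{KD},\qquad\sigma\le\frac1K.\tag{3}$$
We also assume one of two lower bounds on the corruption:
$$\text{(A)}\quad M\ge N^{3/2}/D^{1/2},\qquad\qquad\text{(B)}\quad\sigma\ge(D/N)^{1/K}.$$
If both hold, we treat the instance as case (A). In this section, *with high probability* means with probability at least $1-Ce^{-\kappa D}$.

**Geometric quantities.** Put $\tau^2=\sigma^2d/(D+\sigma^2d)$, so that $\sigma/2\le\tau\le\sigma$, and let $\Sigma=P_{\mathcal S}+\tau P_{\mathcal S^\perp}$. With independent standard Gaussian vectors $g_j$, we can write $\tilde x_j=z_j/\|z_j\|$, where $z_j=\Sigma g_j$ for inliers and $z_j=g_j$ for outliers. Let $\omega_j$ be $\sqrt D/\|z_j\|$ clipped to $[1/2,2]$. Define
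$$\ell=L/D,\qquad\lambda=N/\sqrt{LD},\qquad\delta=\ell^{-12/25}.$$
Fix a smooth, even, convex function $\chi$ that is constant near zero and equals $|t|$ for $|t|\ge1$. Set $\varphi(y)=\delta\chi(\|y\|/\delta)$ and
$$F(B)=\sum_j\omega_j\|B^\top z_j\|,\qquad F_\delta(B)=\sum_j\omega_j\varphi(B^\top z_j),\qquad\bar F_\delta=F_\delta-\mathbb EF_\delta.$$
With high probability no weight is clipped, and then $F=\sqrt Df$. The functions $F$ and $F_\delta$ differ only in the terms indexed by
$$\mathcal I(B)=\{j:\|B^\top z_j\|\le\delta\}.$$

Let $s_1\ge\dots\ge s_c$ be the singular values of $\Sigma B$, so that $s_i\ge\sin\theta_i$. Let $\Omega$ be the set of $B\in\mathbb O(D,c)$ with $s_1\ge3/4$ and, in case (A), also $s_2\ge\ell^{-1/5}$. For a suitable $C_0\ge2$, put $\Lambda=C_0$ in case (A) and $\Lambda=C_0\tau^{-2}$ in case (B). Finally, let $\eta=\Lambda\sqrt{LD}$.

**Lemma 1.** *Every matrix $B$ within distance $\ell^{-2/5}$ of $\Omega$ satisfies*
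$$\sum_j\mathbb E(\|B^\top z_j\|+\delta)^{-9/4}\le\Lambda^2L.\tag{4}$$
*With high probability, for all such $B$ and all $G\in\partial F(B)$,*
$$\|\nabla\bar F_\delta(B)\|+\|\nabla^2\bar F_\delta(B)\|\le C\eta,\qquad|\mathcal I(B)|+\|G-\nabla F_\delta(B)\|\le C\delta\eta.\tag{5}$$
*For the sums over outliers alone, these bounds hold with $\Lambda=C$ at every $B$ within distance $1/2$ of $\mathbb O(D,c)$.*

What matters about the exponent $9/4$ is that it lies between $2$ and $c$. The next lemma begins with a version of the dichotomy in Ding et al. (2021, Lemma 4).

**Lemma 2.** *With high probability, every critical point is either* near, *meaning $\sin\theta_1\le C\tau$, or* far, *meaning $\cos\theta_1\le C(\tau+1/\lambda)$. Every far critical point lies in $\Omega$.*

At a far critical point, the expected objective curves downward in the direction $p$. This alone does not suffice, because a single data point with $B^\top z_j=0$ can block that direction with a kink. Moreover, a subspace can pass through $d$ data points, and then every direction is blocked. The key step is to show that this does not happen at far critical points.

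**Lemma 3.** *With high probability, for every far critical point $B$ there is $v\in T$ with $\|v\|\le\Lambda^C$ such that $(p+v)^\top z_j=0$ for all $j\in\mathcal I(B)$.*

**Lemma 4.** *With high probability, every far critical point is a strict saddle.*

### 4.1. Noiseless Setting

When $\sigma=0$, a near critical point spans $\mathcal S^\perp$. Since a global minimizer exists, Lemmas 2 and 4 give the first main result.

**Theorem 1.** *Let $c\ge3$ and $\sigma=0$, and assume (3) and (A). With probability at least $1-e^{-D/K}$, the only local minimizer of (2) is $\mathcal S^\perp$, and every other critical point is a strict saddle.*

The order $N^2/D$ cannot be improved. At $\mathcal S^\perp$, the Riemannian gradient of the outlier terms has norm of order $\sqrt M$, while every subgradient of the inlier terms has norm $O(N/\sqrt D)$. For $M\gg N^2/D$, the true subspace is therefore not even critical.

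### 4.2. Noisy Setting

With noise, it remains to examine the ball containing the near critical points.

**Lemma 5.** *Let $\sigma>0$. With high probability, $f$ is strictly convex along any minimizing geodesic joining two points that satisfy the near condition of Lemma 2.*

All one-sided directional derivatives at a critical point are nonnegative. A strictly convex function cannot have nonnegative inward derivatives at both ends of a segment, so there is at most one near critical point. Together with Lemmas 2 and 4, this proves the following.

**Theorem 2.** *Let $c\ge3$ and $\sigma>0$, and assume (3) and either (A) or (B). With probability at least $1-e^{-D/K}$, problem (2) has exactly one local minimizer. It satisfies $\sin\theta_1\le C\sigma$, and every other critical point is a strict saddle.*

For fixed $\sigma$, condition (B) only asks that $N/D$ exceed a constant. The theorem then covers every $M$ from $0$ to $N^2/(KD)$.

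## 5. Spurious Minimizers with One or Two Normals

Now fix any $c\ge1$, and minimize $f$ over $\mathbb O(D,r)$, where $r\in\{1,2\}$ and $r\le c$. The choice $r=1$ gives (1), and $r=c$ gives (2). We drop the assumptions of Section 4 and put
$$m=M/D,\qquad R=\min(D,m),\qquad\rho=R^{-1/20},$$
with $R$ sufficiently large. For $y\sim\mathcal N(0,I_r)$, define
$$\psi_0(y)=\min(1,\rho/\|y\|),\qquad\mu^2=\mathbb E\psi_0(y)^2.$$
Then $\mu^2\asymp\rho$ if $r=1$, and $\mu^2\asymp\rho^2\log(1/\rho)$ if $r=2$. In both cases,
$$\mu\ge\kappa\rho\sqrt{\log R}.\tag{6}$$

For $B^\top\Delta=0$ and $\|\Delta\|_F\le\rho$, let $B_\Delta=B(I-\Delta^\top\Delta)^{1/2}+\Delta$. These matrices parameterize a closed ball around $B$ in the Grassmannian. Define the *depth* of a function $\phi$ by
$$\mathcal D(\phi)=\max_{\operatorname{Span}(B)\subset\mathcal S}\ \min_{\|\Delta\|_F=\rho}\ [\phi(B_\Delta)-\phi(B)].$$
If $\mathcal D(f)>0$, then $f$ has a local minimizer inside one of these balls.

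We first bound the depth of a Gaussian field. Let $g\sim\mathcal N(0,I_D)$, and let $\mathbb W$ be the centered Gaussian process with $\mathbb E\,\mathbb W(a)\mathbb W(b)=\mathbb E\,a(g)b(g)$. Put $\mathcal G(B)=\mathbb W(\|B^\top g\|)$.

**Lemma 6.** $\mathbb E\mathcal D(\mathcal G)\ge\rho\mu\sqrt D$.

Write $\sqrt Df=F^{\rm in}+F^{\rm out}$ for the split into inlier and outlier terms.

**Lemma 7.** $|\mathbb E\mathcal D(F^{\rm out})-\sqrt M\,\mathbb E\mathcal D(\mathcal G)|\le Cm^{-1/6}(\log m)\sqrt{MD}$.

The outliers thus create a well of depth about $\rho\mu\sqrt{MD}$, and the inliers lower its rim by about $N\rho^2$. By (6), the well survives in the following range.

**Theorem 3.** *There is $K=K(c)$ such that the following holds. If $R\ge K$ and*
$$M\ge\frac{KN^2}{D\log R},$$
*then with probability at least $1-e^{-\sqrt D}$, the function $f$ has a local minimizer $B\in\mathbb O(D,r)$ with $\|P_{\mathcal S^\perp}B\|_F\le R^{-1/20}$. If also $M\le N^2/(KD)$ and $\sigma\le1/K$, this minimizer is spurious.*

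The three theorems together answer the question of Section 1.

**Corollary 1.** *Fix $c$, $0<\varepsilon\le1/K$ and $0\le\sigma\le1/K$. Let $D\to\infty$ with $N/D\to\infty$, $\log N=o(D)$ and $M=\lfloor\varepsilon N^2/D\rfloor$. The probability that (2) has a spurious local minimizer tends to $0$ if $c\ge3$, and to $1$ if $c\le2$. For (1), it tends to $1$ for every $c$.*

## 6. Conclusions

Seeking normals together changes the local minimizers of DPCP. At the optimal order of outlier tolerance, the holistic problem has no spurious local minimizers exactly when $c\ge3$, while the first recursive step always has them.

The results concern a random model with fixed codimension. The constants are large, and we give no iteration bound for escaping the saddles. The landscape for $c\ge3$ when both (A) and (B) fail is not determined here, and we do not claim that the exponent $3/2$ in (A) is sharp.

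## Appendix A. Proofs for Section 4

Both appendices use standard covering, chaining and concentration estimates (Ledoux, 2001; Vershynin, 2018).

### A.1. Preliminaries

In case (A), we have $M\ge N$, $N\le D\ell^{2/3}$ and $\lambda^2\ge K/2$. In case (B), we have $\ell\le2(N/D)^{3/2}$, and hence $\lambda\ge\sigma^{-K/4}/2$. So for any fixed exponent $a$, taking $K$ large ensures
$$\Lambda^a\le\lambda\le\sqrt\ell,\qquad\log L\le3D/K.\tag{7}$$

With high probability, the following *basic event* holds.

- **(E1)** $\sqrt D/2\le\|z_j\|\le2\sqrt D$ for all $j$.
- **(E2)** $\sum_{j\in J}(a^\top g_j)^2\le C(D+|J|\log(eL/|J|))$ for all nonempty index sets $J$ and all unit $a$.
- **(E3)** $\sum_{j\in J}|a^\top g_j|\ge|J|/2$ and $\sum_{j\in J}(a^\top g_j)^2\le4|J|$ for all unit $a$. Here $J$ is the set of inliers, and also the set of outliers if $M\ge N$.

For unit $a$, any $D\times c$ matrix $A$, and any nonnegative nonincreasing $\phi$,
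$$\mathbb E\,|a^\top g|^s\phi(\|A^\top g\|)\le C_s\,\mathbb E\phi(\|A^\top g\|).\tag{8}$$
To see this, expand $a^\top g$ along the $c$ left singular vectors of $A$ and one further orthogonal direction. Then apply Chebyshev's association inequality to the absolute value of each coordinate.

Call $h:\mathbb R^c\to\mathbb R$ *admissible* if
$$|h(y)|\le\frac C{\|y\|+\delta},\qquad|h(y)-h(y')|\le\frac{C\|y-y'\|}{(\min(\|y\|,\|y'\|)+\delta)^2}.$$

**Lemma 8.** *Fix an admissible $h$, an index set $J$, and $\Lambda'\ge1$. Let $\mathcal A$ be the set of $D\times c$ matrices with $\|A\|\le C$ and $|J|\,\mathbb E(\|A^\top g\|+\delta)^{-9/4}\le\Lambda'^2L$. With high probability, $W(A)=\sum_{j\in J}\omega_jh(A^\top g_j)g_jg_j^\top$ satisfies*
$$\sup_{A\in\mathcal A}\|W(A)-\mathbb EW(A)\|\le C\Lambda'\sqrt{LD}.$$

*Proof.* It suffices to bound the quadratic form at each $a$ in a $1/4$-net of the unit sphere, of size at most $9^D$. The summands $Y_j(A)=\omega_j(a^\top g_j)^2h(A^\top g_j)$ have subexponential norm at most $U=C/\delta$. Interpolating the two admissibility bounds gives
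$$|h(y)-h(y')|^2\le C\|y-y'\|^{1/4}(\min(\|y\|,\|y'\|)+\delta)^{-9/4}.$$
By (8), for $A,A'\in\mathcal A$,
$$\sum_j\mathbb EY_j(A)^2\le C\Lambda'^2L,\qquad\sum_j\mathbb E(Y_j(A)-Y_j(A'))^2\le C\Lambda'^2L\|A-A'\|^{1/4}.$$

Suppose $Y$ has subexponential norm $O(U)$ and $|s|\le\kappa/(U\log\ell)$. Splitting at $|Y|=CU\log\ell$ gives
$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le s^2\,\mathbb EY^2e^{|sY|}\le Cs^2(\mathbb EY^2+U^2/\ell).$$
Now take at most $L$ such independent variables, with second moments summing to $V$. For $t\ge D$, their sum is within $C(\sqrt{Vt}+Ut\log\ell)$ of its mean, except with probability $2e^{-t}$.

Chain through $2^{-i}$-nets of $\mathcal A$ for $0\le i\le\lceil2\log_2\ell\rceil$, taking $t=C(i+1)D$ at level $i$. On the finest net, the deviation is at most
$$C\Lambda'\sqrt{LD}+CD\delta^{-1}\log^3\ell\le C\Lambda'\sqrt{LD}.$$

It remains to treat $\|A-A'\|\le\ell^{-2}$. By (E2), at most $CD$ indices have $\|(A-A')^\top g_j\|>\ell^{-3/2}$, and they change the quadratic form by at most $CD\delta^{-1}\log\ell$. The sum over the other indices, and the expectation, change by at most $CL\ell^{-3/2}\delta^{-2}$. Both bounds are $O(\sqrt{LD})$. ∎

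For the next lemma, fix $B\in\mathbb O(D,c)$ and any subspace $T\subset\mathcal S$ of dimension $k=d-c$ orthogonal to $B$. Let $\mathcal F_T$ be the $\sigma$-field generated by all $P_{T^\perp}g_j$ and $\|P_Tg_j\|$.

**Lemma 9.** *There is an event in $\mathcal F_T$, containing the basic event, on which the following holds. Let $X$ consist of $e$ fixed columns of $P_T\nabla F_\delta(B)$. For any fixed index set $J_0$ with $|J_0|\le D$, and any $t\ge\delta$,*
$$\mathbb P\big(\|X\|_F\le t\sqrt{LD}\ \big|\ \mathcal F_T,(g_j)_{j\in J_0}\big)\le(\Lambda^Ct)^{ke}.$$
*In case (A), the same holds for the outlier part of $F_\delta$.*

*Proof.* Write $P_T\nabla F_\delta(B)=\sqrt D\sum_j\vartheta_jv_j^\top$, where
$$\vartheta_j=\operatorname{sign}(P_Tg_j),\qquad v_j=\omega_j\|P_Tg_j\|\,\nabla\varphi(B^\top z_j)/\sqrt D.$$
The $v_j$ are $\mathcal F_T$-measurable. Given $\mathcal F_T$, the $\vartheta_j$ are independent and uniform on the unit sphere of $T$. On the basic event, $\|v_j\|\le1$.

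Let $J$ be the outliers if $M\ge N$, and the inliers otherwise. For $j\in J$ we have $y_j:=B^\top z_j=A^\top g_j$, where $A$ has singular values in $[\Lambda^{-1},1]$. For unit $a\in\mathbb R^c$, (E3) gives $\sum_J|a^\top y_j|\ge\|Aa\||J|/2$.

Discard the indices with $\|P_{T^\perp}g_j\|^2>D/8$, of which there are at most $C|J|/D$, and those with $\|y_j\|\le\delta$. By (E3), Cauchy–Schwarz and (7), the remaining sum is at least $\|Aa\||J|/4$. Each remaining $v_j$ equals $\operatorname{sign}(y_j)$ times a scalar that is at least $\kappa$. Since $\sum_J\|y_j\|^2\le C|J|$, Cauchy–Schwarz gives
$$\sum_Jv_jv_j^\top\succeq\Lambda^{-C}L\,I.$$
This bound and $\max_j\|v_j\|\le1$ define the required event. By (7), a bound of the same form survives the removal of $J_0$.

We finish by the Fourier method of Esseen (1968), keeping only the chosen coordinates of $v_j$. With $\Gamma$ a standard Gaussian $k\times e$ matrix,
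$$\mathbf 1\{\|X\|_F\le t\sqrt{LD}\}\le e^{k/2}\,\mathbb E_\Gamma\exp\!\Big(\frac{i\sqrt k\,\langle\Gamma,X\rangle}{t\sqrt{LD}}\Big).$$
A fourth-order expansion of the cosine shows that $|\mathbb Ee^{i\xi^\top\vartheta_j}|\le\exp(-\|\xi\|^2/4k)$ when $\|\xi\|^2\le k$. So on $\{\|\Gamma\|_F^2\le t^2L\}$, the conditional characteristic function has modulus at most $\exp(-\Lambda^{-C}\|\Gamma\|_F^2/t^2)$. Its mean over $\Gamma$ is at most $(\Lambda^Ct)^{ke}$. The complementary event has probability at most $2^{ke/2}\exp(-D\ell^{0.04}/4)\le\delta^{ke}$. ∎

### A.2. Proof of Lemma 1

Since $c\ge3$, each outlier contributes at most $C$ to (4). In case (B), each inlier contributes at most $C\tau^{-9/4}$. In case (A), two principal coordinates of an inlier's $B^\top z_j$ have joint density at most $C\ell^{1/5}$. The inliers then contribute at most
$$CN\ell^{1/5}\delta^{-1/4}\le CD\ell^{2/3+0.32}\le CL.$$
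This proves (4).

The entries of $\nabla^2\varphi$ are admissible, and $\nabla\varphi(y)=h(y)y$ with $h$ admissible. Applying Lemma 8 separately to inliers and outliers gives the first bound in (5).

Next apply it to $h(y)=\delta^{-1}(2-\|y\|/\delta)_+$. With (4), (7) and (8), this gives
$$\Big\|\sum_{j\in\mathcal I(B)}\omega_jz_jz_j^\top\Big\|\le C\Lambda^2L\delta^{9/4}+C\delta\eta\le C\delta\eta.$$
Taking the trace and using (E1) yields $|\mathcal I(B)|\le C\delta\eta$. Cauchy–Schwarz then bounds $G-\nabla F_\delta(B)$. The proof for the outliers alone is the same. ∎

### A.3. Proof of Lemma 2

Let $G=\sum_j\omega_jz_j\xi_j^\top$ certify that $B$ is critical, and write $y_j=B^\top z_j$. The dichotomy is trivial if $\theta=\theta_1$ is $0$ or $\pi/2$, so assume otherwise.

We have $p^\top Ge_1=0$. The expected outlier gradient has its columns in $\operatorname{Span}(B)$, so by Lemma 1 the outliers contribute $O(\sqrt{LD})$ to this sum. For the inliers, use $p=\cot\theta\,b_1-n_1/\sin\theta$. By (E3) and Cauchy–Schwarz,
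$$\sum\omega_jy_{j1}\xi_{j1}\ge\frac{(\sum|y_{j1}|)^2}{2\sum\|y_j\|}\ge\kappa Ns_1,\qquad\sum\omega_j|n_1^\top z_j|\le C\tau N.$$
Hence $\kappa\cos\theta\le C\tau/\sin\theta+C/\lambda$. Considering $\theta\le\pi/4$ and $\theta>\pi/4$ gives the dichotomy.

Far points have $s_1\ge3/4$. It remains to exclude $s_2<\ell^{-1/5}$ in case (A). For $i\ge2$,
$$|\xi_{ji}|\le\frac{|y_{ji}|+\delta}{|y_{j1}|+\delta}.$$
Let $W=\sum_{\rm inliers}\omega_jg_jg_j^\top/(|y_{j1}|+\delta)$. Apply Lemma 8 with $A=[\Sigma b_1,0,\dots,0]$ and $\Lambda'^2L=L+CN\delta^{-5/4}$. Since $\|\mathbb EW\|\le CN\log\ell$, we get $\|W\|\le CD\ell^{2/3}\log\ell$. By the trace and (E1), the scalar weights in $W$ sum to at most $4\|W\|$.

If $s_2<\ell^{-1/5}$, Cauchy–Schwarz now bounds the inlier part of column $i$ of $G$ by
$$C(s_2+\delta)\|W\|\le CD\ell^{7/15}\log\ell.$$
Fix a small constant $\varepsilon$, and let $V(B)$ be the Riemannian gradient of the outlier part of $F_\delta$. Since $7/15<1/2$, criticality forces the last $c-1$ columns of $V(B)$ to have norm at most $\varepsilon\sqrt{LD}$ once $K$ is large.

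Also, $B$ is within $\varepsilon$ of the family $\{B'\in\mathbb O(D,c):b'_2,\dots,b'_c\in\mathcal S^\perp\}$, which has an $\varepsilon$-net of size $(C/\varepsilon)^{D+c^2}$. By Lemma 1, $V$ is $C\sqrt{LD}$-Lipschitz. So at some net point, those columns have norm at most $C\varepsilon\sqrt{LD}$. By Lemma 9, this occurs together with the basic event with probability at most
$$(C/\varepsilon)^{D+c^2}(C\varepsilon)^{(c-1)(D-2c)}.$$
Because $c-1\ge2$, this is at most $e^{-D}$ for small $\varepsilon$. ∎

### A.4. Proof of Lemma 3

The pairs $(B,T)$ in normal form with $B\in\Omega$ are parameterized by $(u_i,n_i,\theta_i)_{i\le c}$. They therefore have a $\delta$-net of size at most $(C/\delta)^{ck+C}$, where the distance between subspaces is that between their projectors. Call a net point $(B',T')$ *active* if $\|P_{T'}\nabla F_\delta(B')\|_F\le C\delta\eta$.

Reflection in $T$ shows that $P_T\mathbb E\nabla F_\delta(B)=0$, and likewise at net points. By both bounds in (5), any net point within $\delta$ of a critical pair is active.

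To each net point attach an event $\mathcal H$ determined by $\mathcal F_{T'}$ and at most $D$ specified data points. In Lemma 9 the factor $\delta^{ck}$ cancels against the size of the net, and $\delta^{-C}\le e^{CD}$ by (7). Hence
$$\mathbb P(\text{basic event, and }\mathcal H\text{ holds at some active point})\le\Lambda^{C_1D}\max\mathbb P(\mathcal H).\tag{9}$$

*Step 1: few residuals are small.* Let $C_2=20(C_1+1)$ and $q=\lceil C_2D\log\Lambda/\log\ell\rceil$. By (7),
$$D/\log\ell\le q\le D/10,\qquad q\log\ell\le CD\log\Lambda.$$
Suppose a far critical point has $|\mathcal I(B)|\ge2q$, and let $B'$ be its net point. By (E2), the sum of $\|(B-B')^\top z_j\|^2$ over any $2q$ indices is at most $C\delta^2D\log\ell$. So at least $q$ indices satisfy $\|B'^\top z_j\|\le C\delta\log\ell$.

Take this last event as $\mathcal H$. By (4), the expected number of such indices is at most $\nu=C\Lambda^2D\ell^{-0.08}\log^3\ell$. Independence gives
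$$\mathbb P(\mathcal H)\le(e\nu/q)^q\le\ell^{-q/20}\le\Lambda^{-(C_1+1)D}.$$
By (9), with high probability every far critical point has $|\mathcal I(B)|<2q$.

*Step 2: the corresponding points are well conditioned.* There are at most $\Lambda^{CD}$ sets $J_0$ of size $2q$. By (E2), each matrix $Z=[z_j]_{j\in J_0}$ has norm at most $\Lambda^C\sqrt D$.

For a fixed net point, $P_{T'}Z$ is a standard Gaussian $k\times2q$ matrix. Let $\mathcal H$ be the event that its norm is at most $\Lambda^C\sqrt D$ and its least singular value is at most $\varepsilon\sqrt D$. A net on the unit sphere of $\mathbb R^{2q}$ gives
$$\mathbb P(\mathcal H)\le(3\Lambda^C/\varepsilon)^{2q}(C\varepsilon)^k\le\Lambda^{CD}\varepsilon^{D/2}.$$
Take $\varepsilon=\Lambda^{-C_3}$ with $C_3$ large, and sum (9) over $J_0$. With high probability, $\sigma_{\min}(P_{T'}Z)\ge\varepsilon\sqrt D$ for every $J_0$ and every active point.

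Choose $J_0\supset\mathcal I(B)$. Since $\delta\|Z\|\le\varepsilon\sqrt D/2$ by (7), we get $\sigma_{\min}(P_TZ)\ge\varepsilon\sqrt D/2$. The least-norm solution $v\in T$ of $Z^\top v=-Z^\top p$ then has $\|v\|\le\Lambda^C$. ∎

### A.5. Proof of Lemma 4

Let $w=(p+v)/\|p+v\|$, with $v$ from Lemma 3, and consider the geodesic
$$B(t)=[\cos t\,b_1+\sin t\,w,\ b_2,\dots,b_c].$$
For $j\in\mathcal I(B)$, the residual along it is $(\cos t\,y_{j1},y_{j2},\dots,y_{jc})$. This is either identically zero or nonzero at $t=0$. So $F(B(t))$ is smooth near zero, and criticality makes its first derivative vanish there.

For such $j$ with $y_j\ne0$, the second derivative of the norm is $-y_{j1}^2/\|y_j\|$. This is at most $-y_{j1}\partial_1\varphi(y_j)$, the corresponding derivative of $\varphi$. Both vanish if $y_j=0$. Therefore $F''\le F_\delta''$ at $t=0$.

The expected outlier part of $F_\delta$ is constant on $\mathbb O(D,c)$. Lemma 1 thus gives $F''\le NQ(w)+C\eta$, where, for a fresh inlier $z$ and $y=B^\top z$,
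$$Q(a)=\mathbb E\,\omega\big[(a^\top z)^2\partial_{11}\varphi(y)-\|a\|^2y_1\partial_1\varphi(y)\big].$$
Reflection in $T$ shows that $Q(p+v)=Q(p)+Q(v)$.

*The term $Q(p)$.* The Gaussian $p^\top z$ has variance at most $\varepsilon^2:=\cos^2\theta_1+\tau^2$, and $(p^\top z,y_1)$ is independent of $(y_2,\dots,y_c)$. Thus
$$\mathbb E[(p^\top z)^2\mid y]\le\varepsilon^2(1+y_1^2/s_1^2).$$
The product of this bound with the density of $y_1$ is at most $C\varepsilon^2$. Since $\partial_{11}\varphi\ge0$ and $\int\partial_{11}\varphi\,dy_1=2$, the first term of $Q(p)$ is at most $C\varepsilon^2$. Also $\mathbb E\,\omega y_1\partial_1\varphi\ge\kappa$, because $3/4\le s_1\le1$. At a far point $\varepsilon$ is small, so $Q(p)\le-\kappa$.

*The term $Q(v)$.* Let $\Phi(\theta_1)=\mathbb E\,\omega\varphi(B^\top z)$, with the other angles held fixed. Rotating $b_1$ toward a unit vector of $T$ changes $\cos\theta_1$ to $\cos\theta_1\cos t$ and preserves the other angles. Differentiating twice gives
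$$Q(v)=\|v\|^2\cot\theta_1\,\Phi'(\theta_1).$$
Now $N\Phi'(\theta_1)=p^\top\mathbb E\nabla F_\delta(B)e_1$, which is $O(\eta)$ by criticality and (5).

Combining the two terms and using (7),
$$\|p+v\|^2F''\le-\kappa N+\Lambda^C\sqrt{LD}<0.\qquad∎$$

### A.6. Proof of Lemma 5

Such a geodesic has length $O(\tau)$, so $\sin\theta_1\le C\tau$ all along it. Parameterize it so that $\Delta=\dot B$ satisfies $\|\Delta\|_F=1$, $B^\top\Delta=0$ and $\ddot B=-B\Delta^\top\Delta$.

Each residual $y=B^\top z_j$ is analytic in $t$. Identically zero residuals contribute nothing, and at an isolated zero the slope of $\|y\|$ can only jump upward. Elsewhere,
$$\|y\|''\ge\dot y^\top H(y)\dot y-\frac{\|\Delta y\|^2}{\|y\|},\qquad H(y)=\frac{\|y\|^2I-yy^\top}{\max(\|y\|,\delta)^3}.$$
The entries of $H$ are admissible.

*Outliers.* The right side is at least
$$\dot y^\top H(y)\dot y-y^\top\Delta^\top\Delta\nabla\varphi(y)-\delta\mathbf 1\{\|y\|\le\delta\}.$$
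The first two terms sum to $\varphi(y)''$ when $\|y\|\ge\delta$, and $\mathbb E\,\omega\varphi(y)''=0$ by rotation invariance. Their weighted mean is therefore $O(\delta^{c-1})$. By Lemmas 1 and 8, the outliers contribute at least $-C\sqrt{LD}$ to $F''$.

*Inliers.* The matrix $A=\Sigma B/\tau$ has singular values in $[1,C]$. By homogeneity,
$$\|y\|''\ge\tau^{-1}\dot y^\top H(A^\top g)\dot y-\|y\|.$$
The matrix $\Sigma\Delta$ is within $C\tau$ of $P_{\mathcal S}\Delta$, whose Frobenius norm is at least $1/2$. Every unit vector in $\operatorname{Span}(A)$ has a component of length at least $\kappa$ in $\mathcal S^\perp$. Hence the component of $\Sigma\Delta$ orthogonal to $\operatorname{Span}(A)$ has norm at least $\kappa$. In other words, the conditional covariance of $\dot y$ given $A^\top g$ has trace at least $\kappa$.

Since $\mathbb EH(A^\top g)\succeq\kappa I$, it follows that $\mathbb E\,\omega\dot y^\top H(A^\top g)\dot y\ge\kappa$. Lemma 8 and (E3) now give
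$$F''\ge\tau^{-1}(\kappa N-C\sqrt{LD})-C\tau N-C\sqrt{LD}>0.\qquad∎$$

## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 6

Let $\psi$ be $\psi_0$ centered and scaled to unit variance. For each fixed polynomial $P$, direct integration gives $\mathbb E\,\psi_0|P|=o(\mu)$ as $\rho\to0$. So $\psi_0$ has standard deviation in $[\mu/2,\mu]$, and each Hermite coefficient $\hat\psi_\alpha$ tends to zero. Since $\psi$ is even and centered, only degrees $|\alpha|\ge2$ occur.

With $y=B^\top g$, define
$$X_B=\mathbb W(\psi(y)),\qquad\Gamma_B=\sqrt r\,\mathbb W\big((I-BB^\top)g\operatorname{sign}(y)^\top\big).$$
These are independent standard Gaussians of dimensions $1$ and $r(D-r)$.

*Step 1: an event that produces a well.* We have
$$\mathcal G(B_\Delta)-\mathcal G(B)=\langle\Gamma_B,\Delta\rangle/\sqrt r+\mathbb W(e_\Delta),$$
where $e_\Delta=\|B_\Delta^\top g\|-\|y\|-\langle\operatorname{sign}y,w\rangle$ and $w=\Delta^\top g$. The vector $w$ is independent of $y$, and $\mathbb Ee_\Delta=0$. Moreover,
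$$\|\operatorname{sign}(B_\Delta^\top g)-\operatorname{sign}y\|\le2(1+\|w\|/\rho)\psi_0(y)+2\rho^2.$$
Differentiating in $\Delta$ therefore gives $\|e_\Delta-e_{\Delta'}\|_{L^2}\le C\mu\|\Delta-\Delta'\|_F$.

Let $Y_\Delta$ be the part of $\mathbb W(e_\Delta)$ orthogonal to, and hence independent of, $(X_B,\Gamma_B)$. It obeys the same increment bound, and $Y_0=0$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_\Delta|Y_\Delta|\le C_4\rho\mu\sqrt D.$$

Next take $\|\Delta\|_F=\rho$. Up to an error of $\rho^2\|y\|$, the function $e_\Delta$ equals
$$b=\|y+w\|-\|y\|-\langle\operatorname{sign}y,w\rangle\ge0.$$
Condition on $\|y\|$.

- If $\|y\|\le\rho$, then with probability at least $\kappa$ we have $\|w\|\ge4\rho$ and $\langle y,w\rangle\le0$. On that event, $b\ge2\rho$. When $r=1$, this range carries a constant fraction of $\mu^2$.
- If $r=2$ and $\|y\|>\rho$, then with probability at least $\kappa$ we have $\|w\|\le\rho$ and the component of $w$ orthogonal to $y$ has length at least $\rho/4$. On that event, $b\ge\kappa\rho^2/\|y\|$.

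Thus $\mathbb E\psi_0e_\Delta\ge\kappa\rho\mu^2-\rho^3$. By (6), $\operatorname{Cov}(X_B,\mathbb W(e_\Delta))\ge\kappa\rho\mu$.

Choose a constant $x$ with $\kappa x\ge2C_4+3$, and set
$$A_B=\{X_B\ge x\sqrt D,\ \|\Gamma_B\|_F\le1\},\qquad A_B^+=A_B\cap\{\sup_\Delta|Y_\Delta|\le2C_4\rho\mu\sqrt D\}.$$
By independence and Markov's inequality, $\mathbb P(A_B^+)\ge\mathbb P(A_B)/2$. If $A_B^+$ holds for some $B$ with columns in $\mathcal S$, then
$$\mathcal D(\mathcal G)\ge3\rho\mu\sqrt D-C\rho\ge2\rho\mu\sqrt D.\tag{10}$$

*Step 2: the second moment.* Let $B,B'$ be independent uniform orthonormal $r$-frames in $\mathcal S$, and now put $k=d-2r-1$. The matrix $Q=B^\top B'$ is a corner of a Haar orthogonal matrix, so its density is at most $D^C\det(I-Q^\top Q)^{k/2}$. Let $q_i$ be its singular values and $q=\max_iq_i$. The events depend only on spans, so we may take $Q$ diagonal when estimating their probabilities.

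Project $\Gamma_B$ and $\Gamma_{B'}$ onto a $k$-dimensional space orthogonal to both frames. The projections are independent of $(X_B,X_{B'})$. They consist of independent Gaussian pairs, and the correlation in column $i$ is
$$\gamma_i=r\,\mathbb E\operatorname{sign}_i(B^\top g)\operatorname{sign}_i(B'^\top g).$$
Let $a_n$ be the sum of the squared Hermite coefficients of $\sqrt r\operatorname{sign}_1(y)$ that have degree $n$ in $y_1$. Only odd $n$ occur, and $\sum a_n=1$. Mehler's formula gives $0\le\gamma_i\le\gamma(q_i)$, where $\gamma(t)=\sum a_nt^n$.

The restriction $r\le2$ now gives
$$\sum_nna_n=\infty.$$
Indeed, $\partial_1\operatorname{sign}_1$ is a point mass for $r=1$ and equals $y_2^2/\|y\|^3$ for $r=2$. In neither case is it in $L^2$.

Define
$$\Theta(t)=\log\frac{1-\gamma(t)^2}{1-t^2}.$$
The divergence above implies $\Theta(t)\to\infty$ as $t\to1$. The bound $\gamma(t)\le a_1t+(1-a_1)t^3$ implies $\Theta(t)\ge\log(1+(1-a_1)t^2)\ge\kappa t^2$.

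The correlation $\gamma_0$ of $X_B$ and $X_{B'}$ satisfies $0\le\gamma_0\le\sum_\alpha\hat\psi_\alpha^2q^{|\alpha|}$. Choose $q_0<1$ so that $\Theta\ge4x^2$ on $[q_0,1)$. For $q\le q_0$, we have $\gamma_0=o(1)q^2$ uniformly as $\rho\to0$. So for large $R$,
$$x^2\gamma_0\le\Theta(q)/4\quad\text{for all }q\in[0,1).\tag{11}$$

We have $\mathbb P(X_B+X_{B'}\ge2x\sqrt D)\le e^{-x^2D(1-\gamma_0)}$. We bound the joint density of the projected gradients by its value at zero. The volumes of the unit balls in dimensions $rk$ and $r(D-r)$ differ by a factor of at most $D^C$. Therefore
$$\frac{\mathbb P(A_B\cap A_{B'})}{\mathbb P(A_B)^2}\le D^Ce^{x^2\gamma_0D}\prod_i(1-\gamma(q_i)^2)^{-k/2}.$$
After multiplication by the density of $Q$, the right side is at most $D^C\exp(x^2\gamma_0D-k\Theta(q)/2)$. By (11) and $k\ge D/2$, this is at most $D^C$.

Thus $Z=\int\mathbf 1(A_B^+)\,dB$ satisfies $\mathbb EZ^2\le D^C(\mathbb EZ)^2$, and (10) holds with probability at least $D^{-C}$.

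*Step 3: concentration.* The depth is a max-min of Gaussian variables with standard deviations at most $C\rho$. Gaussian concentration and Step 2 give
$$\mathbb E\mathcal D(\mathcal G)\ge2\rho\mu\sqrt D-C\rho\sqrt{\log D}\ge\rho\mu\sqrt D,$$
where the last step uses $\mu\ge\kappa D^{-1/20}$. ∎

### B.2. Proof of Lemma 7

For an outlier $\tilde x$, the increments $\sqrt D(\|B_\Delta^\top\tilde x\|-\|B^\top\tilde x\|)$ are centered and $C$-subgaussian. By homogeneity and $\mathbb E\|g\|^2=D$, their covariances equal those of the increments of $\mathcal G$.

Restrict $B$ to a $1/m$-net and, for each such $B$, restrict $\Delta$ to a $1/m$-net. The number of pairs is at most $\exp(CD\log m)$. This changes both expected depths by at most $CD$. For $F^{\rm out}$, this follows because its Lipschitz constant has mean $O(M)$. For $\sqrt M\mathcal G$, it follows from Dudley's bound.

Replace the max-min of an array $Y=(Y_{B,\Delta})$ by
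$$\Psi(Y)=\beta^{-1}\log\sum_B\Big(\sum_\Delta e^{-\beta Y_{B,\Delta}}\Big)^{-1},\qquad\beta=m^{-1/3}.$$
The error is at most $CD\beta^{-1}\log m$. Let $\langle\cdot\rangle_Y$ denote the average with weights proportional to $e^{-\beta Y_{B,\Delta}}/(\sum_{\Delta'}e^{-\beta Y_{B,\Delta'}})^2$. Differentiating three times gives
$$\Big|\frac{d^3}{dt^3}\Psi(Y+t\zeta)\Big|\le C\beta^2\langle|\zeta|^3\rangle_{Y+t\zeta}.$$

Suppose that $\zeta$ is independent of $Y$ and has $C$-subgaussian coordinates, and that $0\le t\le1$. The weights at $Y+t\zeta$ are those at $Y$ multiplied by $e^{-\beta t\zeta}Z_B^{-2}Z^{-1}$. Here $Z_B$ is the conditional average of $e^{-\beta t\zeta}$ given $B$ under the weights at $Y$, and $Z=\langle Z_B^{-1}\rangle_Y$. Jensen's inequality gives
$$\langle Z_B^{-8}\rangle_Y\le\langle e^{8\beta t\zeta}\rangle_Y,\qquad Z^{-4}\le\langle e^{-4\beta t\zeta}\rangle_Y.$$
Hölder's inequality with four factors then yields $\mathbb E\langle|\zeta|^3\rangle_{Y+t\zeta}\le C$.

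Now replace the $M$ outlier arrays, one at a time, by the increment arrays of independent copies of $\mathcal G$. The first two moments match, so each replacement changes $\mathbb E\Psi$ by at most $C\beta^2$. The total error is
$$C(D+D\beta^{-1}\log m+M\beta^2)\le CDm^{1/3}\log m,$$
which is the claimed bound. ∎

### B.3. Proof of Theorem 3

By (6), $\rho\mu\ge\kappa m^{-1/10}$. Lemmas 6 and 7 therefore give $\mathbb E\mathcal D(F^{\rm out})\ge\frac34\rho\mu\sqrt{MD}$. The depth is a $2\sqrt M$-Lipschitz function of the outliers scaled to length $\sqrt D$. Concentration on a product of spheres gives
$$\mathcal D(F^{\rm out})\ge\tfrac12\rho\mu\sqrt{MD},\tag{12}$$
except with probability $\exp(-\kappa\rho^2\mu^2D)\le\exp(-\kappa D^{4/5})$.

Each vector $\sqrt D\tilde x_j$ is $C$-subgaussian. Indeed, it has length $\sqrt D$, and outside an event of probability $e^{-\kappa D}$ it is $z_j$ times a scalar at most $2$. By Dudley's tail bound, except with probability $Ce^{-D}$,
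$$\sup_B|F^{\rm in}-\mathbb EF^{\rm in}|\le C\sqrt{ND},\qquad\sup_B|F^{\rm out}-\mathbb EF^{\rm out}|\le C\sqrt{MD}.\tag{13}$$

The mean $\mathbb EF^{\rm in}(B)$ takes a single value, of order $N$, on all frames in $\mathcal S$. The $\mathcal S^\perp$ component of an inlier is conditionally symmetric, so deleting it cannot increase the mean. For $B$ in $\mathcal S$, the singular values of $P_{\mathcal S}B_\Delta$ are at least $\sqrt{1-\rho^2}$. Hence
$$\mathbb EF^{\rm in}(B_\Delta)\ge\sqrt{1-\rho^2}\ \mathbb EF^{\rm in}(B).$$
Together with (12) and (13), this gives
$$\mathcal D(\sqrt Df)\ge\tfrac12\rho\mu\sqrt{MD}-CN\rho^2-C\sqrt{ND}.$$
The hypothesis and (6) give $N\rho^2\le CK^{-1/2}\rho\mu\sqrt{MD}$. They also give $\sqrt{N/M}\le(m^{-1}\log m)^{1/4}$, which is negligible compared with $\rho\mu$. For large $K$, the depth is positive. So $f$ has a local minimizer $B_\Delta$ with $\|P_{\mathcal S^\perp}B_\Delta\|_F\le\rho$.

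At this minimizer, $\mathbb EF^{\rm in}\ge\kappa N$. At any frame in $\mathcal S^\perp$, we have $\mathbb EF^{\rm in}\le C\sigma N$. Since $\mathbb EF^{\rm out}$ is constant, (13) shows that $\sqrt Df(B_\Delta)$ exceeds the global minimum of $\sqrt Df$ by at least
$$(\kappa-C\sigma)N-C\sqrt{MD}.$$
Under the additional hypotheses this is positive, so the minimizer is spurious. ∎
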